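# Data Geometry-Dependent Widths for Loss Landscapes without Spurious Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex polytope with $k$ facets can be recognized to any accuracy by $k$ ReLU neurons. This paper asks how many neurons are needed before the loss can also be lowered to zero from every starting point. We consider networks that accept the whole polytope and are penalized on its complement. For any log-concave background distribution, in any dimension, we prove that $k$ neurons suffice: no overparameterization is needed. For a mixture of $r$ log-concave distributions, $rk$ neurons suffice, which is optimal up to a factor $O(\log r)$. For arbitrary distributions we determine the threshold exactly. It is an invariant of the face lattice, and it is exponential in the dimension even for a simplex. We extend these results to three-layer networks on simplicial complexes. Finally, for log-concave backgrounds and any width, we show that all but $O(d)$ essential neurons of a locally optimal decision region lie exactly on facets of the data.

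## 1 Introduction

Lee and Ye [1] bounded the widths of a ReLU network by the geometry of the set it must recognize. Their building block approximates the indicator of a convex polytope with one neuron per facet. Combining blocks gives three-layer networks for polytope covers and simplicial complexes, with widths that do not depend on the accuracy.

These bounds say that a good network exists. They do not say whether it can be reached. In the experiments of [1], the outcome of training depends strongly on the initialization, and a guarantee is left open. The general theorems that rule out loss barriers need at least as many neurons as samples [3, 5, 6], so they give no finite bound for a continuous distribution.

We therefore study the following question: *which width, as a function of the geometry of the data, ensures that every network can be deformed into an arbitrarily accurate one without ever increasing the loss?*

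We answer it for the one-sided training problem. As required in [1], the network outputs $1$ on the data set, and we minimize its error everywhere else. This is the problem faced by a discriminator or one-class classifier that may not reject true data. Our contributions are as follows.

- For a polytope with $k$ facets and a log-concave background, the minimal width $k$ already has no spurious valleys. This covers Gaussian backgrounds, uniform backgrounds on convex sets, and the $L^p(\mathbb R^d)$ error used in [1]. If the background has $r$ log-concave components, width $rk$ suffices (Theorem 3.3).
- For arbitrary backgrounds, we find the exact threshold in terms of antichains of faces (Theorem 3.4). The same construction shows that $rk$ is optimal up to a factor $2\log_2 r$ (Proposition 3.5).
- For a union of polytopes with disjoint interiors and $l$ facets in total, and a log-concave background density, first-layer width $l^p$ removes the spurious valleys of the $L^p$ error of a three-layer network (Theorem 3.6). For $p=1$ this is the width used in [1].
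- At any width, a locally optimal decision region has at most $O(d)$ essential neurons that are not facets of the data (Theorem 4.1).

## 2 Related Works

**Data geometry and network architecture.** Lee, Mammadov and Ye [2] continued [1] and trained networks with a constant output bias and negative output weights. That is the class we use. Their Appendix D is the closest earlier result. It gives a path of decreasing loss to the polytope network, under assumptions on the initialization and on the data near the corners. They do not impose our one-sided constraint. Under that constraint, we treat every starting point.

**Spurious valleys.** Venturi, Bandeira and Bruna [3] excluded spurious valleys when the width is at least the sample size, or at least the dimension of the space spanned by all neurons. For ReLU and a continuous distribution, that dimension is infinite. See [5, 6] for other bounds of the order of the sample size, and [4] for barriers that shrink with the width. In unconstrained regression, spurious local minima occur for Gaussian inputs at exact parameterization [7], and can persist at every width [8]. The latter paper removes them for planar features by a skip connection. Zhou, Ge and Jin [9] obtain convergence at any width once the loss is already small. We know of no earlier result that excludes spurious valleys at the minimal width for arbitrary polytopes in every dimension.

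**Convex geometry.** Our main tool is the inequality of Busemann [11], in Ball's form for log-concave functions [12]. The idea of applying it on the two sides of a hyperplane comes from work on polar bodies of shadow systems [13, 14]. We combine it with the familiar step of using a linear dependence to make a coefficient vanish [3, 6]. Theorem 4.1 is related to Klee's facet-centroid condition [15], and to the flush-edge property of minimum-area circumscribed polygons [16].

## 3 Data Geometry-Dependent Widths without Spurious Valleys

### 3.1 Preliminaries

**Notation.** Let $d\ge2$ and $\sigma(t)=\max\{t,0\}$. Throughout,
$$P=\{x\in\mathbb R^d:\nu_1(x)\le0,\dots,\nu_k(x)\le0\}$$
is a bounded polytope with nonempty interior, with one affine function $\nu_a$ for each of its $k$ facets.

A *log-concave measure* has a log-concave density with respect to Lebesgue measure on some affine subspace. It need not be finite. Examples are Lebesgue measure, Gaussians, point masses, and the uniform measure on a simplex of any dimension. A function is *quasi-concave* if on every segment it is at least the smaller of its two endpoint values.

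**Networks.** A network of width $W$ is a tuple $u=(u_1,\dots,u_W)$ of affine functions, called neurons. Its output is
$$\mathcal N_u=\sigma(1-G_u),\qquad G_u=\sum_{i=1}^W\sigma(u_i).$$
We call $u$ *feasible* if $\mathcal N_u=1$ on $P$, that is, if every $u_i\le0$ on $P$. Appendix A treats trainable output weights of either sign.

A *facet network* has one neuron $c_a\nu_a$ with $c_a>0$ for each facet, and its other neurons are zero. The building block of [1] computes a function of this form. By the volume identity of [1], the constant $-1$ is a positive combination of the $\nu_a$. Farkas' lemma then shows that $u$ is feasible exactly when
$$u_i=\sum_{a=1}^kA_{ia}\nu_a\qquad\text{for some nonnegative }W\times k\text{ matrix }A. \tag{1}$$

**Losses.** A *profile* is a continuous, nonincreasing, log-concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)>0$ and $\psi(t)\to0$ as $t\to\infty$. Given profiles $\psi_c$ and measures $\mu_c$, put
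$$L(u)=\sum_{c=1}^r\int_{\mathbb R^d\setminus P}\psi_c(G_u)\,d\mu_c. \tag{2}$$
If every $\psi_c(t)=\sigma(1-t)^p$ and $\mu=\sum_c\mu_c$, then $L(u)=\|\mathcal N_u-\mathbb 1_P\|_{L^p(\mu)}^p$ for feasible $u$. The cross entropy $\psi(t)=\log(1+e^{\lambda-t})$ of the logit $\lambda-G_u$ is also a profile.

**Definition 3.1.** A loss *admits descent* if every feasible network of finite loss is the start of a continuous path of feasible networks along which the loss is nonincreasing and tends to its infimum. A *spurious valley* is a path component of a sublevel set, within the feasible networks, on which the loss stays bounded away from its infimum.

A loss that admits descent has no spurious valleys. If $W\ge k$ and the background is finite, scaling up a facet network shows that the infimum is $0$. If $W<k$ and the background has a positive density near $P$, the infimum is positive, because intersections of fewer than $k$ halfspaces cannot converge to $P$.

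### 3.2 Main Theoretical Findings

#### 3.2.1 Widths for log-concave backgrounds

The key step adds different multiples of one facet function to several neurons. With a log-concave background, any two neurons can trade that function along an entire ray without increasing the loss.

**Lemma 3.2 (Exchange).** *Let $\mu_1,\dots,\mu_r$ be log-concave, let $\nu$ be an affine function, and let $I$ be a set of $2r$ neurons of a network $u$. For $\alpha\in\mathbb R^I$, let $u+\alpha\nu$ be the network with $u_i$ replaced by $u_i+\alpha_i\nu$ for $i\in I$. There is an $\alpha$ with at least one negative entry such that*
$$s\longmapsto\sum_{c=1}^r\int_{\mathbb R^d}\psi_c(G_{u+s\alpha\nu})\,d\mu_c$$
*is nonincreasing on $[0,\infty)$.*

*Proof.* The integrand does not depend on $\alpha$ where $\nu=0$. It therefore suffices to treat the $2r$ functions
$$Z_c^\pm(\alpha)=\int_{\{\pm\nu>0\}}\psi_c(G_{u+\alpha\nu})\,d\mu_c .$$
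By Lemma C.2, they are quasi-concave and lower semicontinuous. Hence each set
$$U_c^\pm=\{\alpha:Z_c^\pm(\alpha)>Z_c^\pm(0)\}$$
is open and convex, and does not contain $0$. Choose $q_c^\pm\in\mathbb R^I$ with $q_c^\pm\cdot\alpha>0$ on $U_c^\pm$, taking $q_c^\pm=0$ if the set is empty.

Increasing $\alpha_i$ lowers $G$ on $\{\nu<0\}$, so $Z_1^-$ is nondecreasing in each coordinate. Thus $U_1^-$ is closed under increasing coordinates, which forces $q_1^-\ge0$ entrywise.

Since $|I|=2r$, some $\alpha\ne0$ is orthogonal to the other $2r-1$ vectors $q_c^\pm$. Choose its sign so that $q_1^-\cdot\alpha\le0$. If $\alpha$ has no negative entry, then $q_1^-\cdot\alpha=0$, and we replace $\alpha$ by $-\alpha$.

Now $\alpha$ has a negative entry, and the ray $\{s\alpha:s\ge0\}$ misses every $U_c^\pm$. For each $Z=Z_c^\pm$ and $0\le s\le s'$, quasi-concavity gives
$$Z(s\alpha)\ge\min\{Z(0),Z(s'\alpha)\}=Z(s'\alpha).\qquad\square$$

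**Theorem 3.3.** *Let $P$ have $k$ facets, let $\mu_1,\dots,\mu_r$ be log-concave, and let*
$$W\ge rk .$$
*Then the loss (2) admits descent to $0$. The path consists of at most $k(W+1)$ line segments ending at a facet network, followed by scaling up that network. If also $W\ge k+1$, every sublevel set is path-connected.*

*Proof.* Write the starting network as in (1). We move the matrix $A$ and keep it nonnegative, so the network stays feasible. On feasible networks, the function in Lemma 3.2 differs from $L$ by the finite constant $\sum_c\psi_c(0)\mu_c(P)$.

*Step 1: thinning the columns.* Suppose column $a$ has at least $2r$ positive entries. Apply Lemma 3.2 to $2r$ of these rows, with $\nu=\nu_a$, and follow the ray until an entry reaches zero. This happens at a finite $s$, because $\alpha$ has a negative entry. The loss does not increase, and no new positive entry appears. After at most $kW$ such segments, every column has at most $2r-1$ positive entries.

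*Step 2: giving each facet a neuron.* Call a facet $a$ *settled* if some entry $A_{ia}$ is the only positive entry in both its row and its column. Suppose that $f<k$ facets are settled.

We claim that there are an unsettled facet $a$ and a row $i$ that vanishes outside column $a$. A zero row is allowed. Otherwise, each of the $W-f$ rows that do not settle a facet has at least two positive entries, all in unsettled columns. Then
$$(2r-1)(k-f)\ \ge\ 2(W-f)\ \ge\ 2r(k-f),$$
a contradiction.

For this $i$ and $a$, and $t\in[0,1]$, set
$$u_j(t)=u_j-tA_{ja}\nu_a\quad(j\ne i),\qquad u_i(t)=\Big(A_{ia}+t+t\sum_{j\ne i}A_{ja}\Big)\nu_a .$$
For $t<t'$ and $j\ne i$, subadditivity of $\sigma$ gives
$$\sigma(u_j(t))\le\sigma(u_j(t'))+(t'-t)A_{ja}\sigma(\nu_a).$$
Neuron $i$ gains at least the sum of the last terms. So $G$ is pointwise nondecreasing in $t$, and the loss does not increase. At $t=1$, facet $a$ is settled and no other column has changed. After at most $k$ such segments we reach a facet network.

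*Step 3: scaling.* A facet network has $G>0$ outside $P$. Multiplying it by $t\to\infty$ decreases the loss to $0$, by dominated convergence.

Finally, let $W\ge k+1$. Any two facet networks can be brought to the same coefficients by increasing them. A zero neuron can take over a facet from another neuron without changing $G$. As in [10], these moves realize every reassignment of facets to neurons, so sublevel sets are path-connected. $\square$

For $r=1$, the width needed for descent equals the width needed for approximation. Neither the dimension nor the angles or sizes of the facets enter. For general $r$, the background can have any topology. For example, it can be uniform on each of the $r$ maximal simplices of a simplicial complex.

#### 3.2.2 Widths for arbitrary backgrounds

Without an assumption on the background, the lower-dimensional faces of $P$ matter. An *antichain* is a family of nonempty proper faces, none of which contains another. Let $s(P)$ be the largest size of an antichain that includes at least one face other than a facet.

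**Theorem 3.4.** *Let $W\ge k$, let $\psi$ be a profile, and let $L(u)=\int_{\mathbb R^d\setminus P}\psi(G_u)\,d\mu$.*

1. *If $W>s(P)$, then $L$ admits descent to $0$ for every Borel measure $\mu$. Along the path, $G$ is pointwise nondecreasing and tends to $\infty$ outside $P$.*
2. *If $W\le s(P)$, then $L$ has a spurious valley for some $\mu$ with a bounded, compactly supported density.*

*Proof Sketch.* Each neuron touches $P$ in a face. If two of these faces are nested, one neuron can pass weight to the other while $G$ increases. So we can reach an antichain, and above the threshold this frees a neuron. Conversely, given an antichain, we place a small cone of mass at each face, which locks one neuron there. See Appendix B for the full proof. $\square$

**Proposition 3.5.** *Let $n\ge4$, $B\ge1$ and $r=\binom n{\lfloor n/2\rfloor}$. There are a polytope with $k=nB$ facets and a sum of $r$ log-concave measures for which the loss has a spurious valley at width*
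$$rB=\frac{rk}{n}\ \ge\ \frac{rk}{2\log_2r}.$$

*Proof.* Apply Lemma C.3 to a simplex with $n$ vertices and the antichain of its faces with $\lfloor n/2\rfloor$ vertices. The inequality follows from $r\ge2^{n/2}$. $\square$

#### 3.2.3 Widths for simplicial complexes

Let $\mathcal X=P_1\cup\dots\cup P_J$, where the polytope $P_j$ has $k_j$ facets, and put $l=\sum_jk_j$. As in [1], the first layer is divided into blocks. Block $j$ has $W_j$ neurons, computes $G_j$, and feeds one second-layer neuron $\sigma(1-G_j)$. The network is *feasible* if each block is feasible for its own polytope. We consider both output layers used in [1]:
$$\mathcal N^{\rm sum}=\sum_j\sigma(1-G_j),\qquad \mathcal N^{\max}=\max_j\sigma(1-G_j).$$

**Theorem 3.6.**

1. *Let $\mu$ be a sum of $r$ log-concave measures with $\mu(P_i\cap P_j)=0$ for $i\ne j$, and let $p\ge1$ be an integer. If $W_j\ge r\,l^{p-1}k_j$ for all $j$, then $\|\mathcal N^{\rm sum}-\mathbb 1_{\mathcal X}\|_{L^p(\mu)}^p$ admits descent to $0$. In particular, the architecture*
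$$d\xrightarrow{\sigma}r\,l^{p}\xrightarrow{\sigma}J\rightarrow1$$
*suffices.*
2. *If $W_j\ge\max\{k_j,\,s(P_j)+1\}$ for all $j$, then $\|\mathcal N^{\max}-\mathbb 1_{\mathcal X}\|_{L^p(\mu)}^p$ admits descent to $0$ for every Borel measure $\mu$ and every $p\ge1$.*

*Proof.* Put $e_j=\sigma(1-G_j)\mathbb 1_{\mathbb R^d\setminus P_j}$. Then $\mathcal N^{\rm sum}-\mathbb 1_{\mathcal X}=\sum_je_j$ holds $\mu$-almost everywhere. The complement of $P_i$ splits into $k_i$ convex sets, according to the first violated facet inequality. So $e_i$ is a sum of $k_i$ log-concave functions, whatever the width of block $i$.

Fix all blocks except $j$, and let $E=\sum_{i\ne j}e_i$. Up to a constant, the loss is
$$\sum_{b=0}^{p-1}\binom pb\int_{\mathbb R^d\setminus P_j}\sigma(1-G_j)^{p-b}\,E^b\,d\mu .$$
Products of log-concave functions are log-concave. Expanding $E^b$ therefore gives a loss of the form (2), with at most $r\sum_{b<p}(l-k_j)^b\le r\,l^{p-1}$ terms. Theorem 3.3 turns block $j$ into a facet network without increasing the loss. Do this for each block in turn, and then scale up all blocks together. This proves part 1.

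For part 2, follow the paths of Theorem 3.4(1) in all blocks at once. Then $\mathcal N^{\max}$ stays $1$ on $\mathcal X$ and decreases pointwise to $0$ elsewhere. $\square$

**Example 3.7.** For a simplex in $\mathbb R^d$, Sperner's theorem gives $s(P)=\binom{d+1}{\lfloor(d+1)/2\rfloor}$. In $\mathbb R^{20}$, a Gaussian background thus needs $21$ neurons, while the threshold for arbitrary backgrounds is $352{,}717$. For a simplicial complex made of $J$ simplices of dimension $d$, the $L^1(\mathbb R^d)$ error admits descent on $d\xrightarrow{\sigma}(d+1)J\xrightarrow{\sigma}J\rightarrow1$, regardless of its Betti numbers.

## 4 Facet Alignment at Any Width

In the successful runs of [1], the first-layer hyperplanes end up on the facets of the data. We show that for log-concave backgrounds, local optimality nearly forces this, even if $W<k$.

As a feasible network is scaled up, its output converges to the indicator of its *decision region*
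$$Q(u)=\{x:u_i(x)\le0\text{ for all }i\}\supset P .$$
Call a neuron *essential* if deleting it increases $\mu(Q(u))$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a probability measure with a log-concave density on $\mathbb R^d$ and $\mu(P)>0$. Let $u$ be a feasible network of any width. Suppose that no sufficiently small feasible change of a single neuron lowers $\mu(Q(u))$. Then all but at most $Cd$ essential neurons are positive multiples of facet functions $\nu_a$.*

*Proof Sketch.* A neuron that is not a facet can be tilted in two opposite directions. If neither tilt helps, its face of $Q(u)$ carries at least a fixed amount of suitably normalized boundary mass. The total boundary mass is at most $d$. See Appendix B for the full proof. $\square$

## 5 Conclusions

For the one-sided problem, the geometry of the data controls the width needed for descent as well as the width needed for approximation. The two widths coincide for log-concave backgrounds. They differ by at most a factor $r$ for backgrounds with $r$ log-concave components. In the worst case, the gap is given exactly by the face lattice.

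**Limitations and Future Works.** We do not prove that gradient descent converges. Our paths may merge two neurons on one facet and redirect the freed neuron, which plain gradient descent need not do. The network must accept all of the data, or be heavily penalized for not doing so (Corollary A.2), so balanced two-sided losses remain open. In the three-layer results, the assignment of blocks to polytopes is fixed. Finally, a factor $O(\log r)$ separates Theorem 3.3 from Proposition 3.5.

# Appendix

## A Extension to General ReLU Networks and Cross Entropy Loss

With an affine skip connection, the restrictions on the output weights and bias can be dropped.

**Corollary A.1 (Arbitrary signs).** *Consider all networks $\mathcal T=\ell+\sum_{i=1}^Wa_i\sigma(u_i)$ with $\ell$ affine, $a_i\in\mathbb R$, and $\mathcal T=1$ on $P$. If $\mu$ is a sum of $r$ log-concave measures and $W\ge rk$, then $\|\sigma(\mathcal T)-\mathbb 1_P\|_{L^p(\mu)}^p$ admits descent to $0$ within this class.*

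*Proof.* Take a hyperplane that meets the interior of $P$. Since $\mathcal T$ has no kink there, the neurons on this hyperplane sum to an affine function. Shrink their output weights to zero together, while transferring that function to $\ell$.

For each remaining neuron, some $\tilde u_i\in\{u_i,-u_i\}$ is nonpositive on $P$. Since $\sigma(t)=t+\sigma(-t)$ and $\mathcal T=1$ on $P$, we have $\mathcal T=1+\sum_ia_i\sigma(\tilde u_i)$. Any path of the pairs $(a_i,\tilde u_i)$ can be realized by adjusting $\ell$.

Shrink the positive $a_i$ to zero, which lowers $\mathcal T$ pointwise. Without changing $\mathcal T$, move each neuron with $a_i=0$ first to $\tilde u_i=0$ and then to $a_i=-1$, and rescale the other neurons so that $a_i=-1$. Now apply Theorem 3.3. $\square$

The constraint can also be replaced by a sufficiently heavy weight on the positive samples.

**Corollary A.2 (Cross entropy loss).** *Let $S$ be a finite set with convex hull $P$. Let $\mu$ be a probability measure that is a sum of $r$ log-concave measures, and let $0<\gamma\le(1+e^\lambda)^{-1}$. If $W\ge rk$, then from every network $u$, feasible or not, a path of nonincreasing loss approaches the infimum of*
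$$\sum_{x\in S}\log\big(1+e^{G_u(x)-\lambda}\big)+\gamma\int\log\big(1+e^{\lambda-G_u}\big)\,d\mu .$$

*Proof.* While a neuron is positive at some sample, lower its bias at unit speed. The first term falls at rate at least $(1+e^\lambda)^{-1}$, and the second grows at rate at most $\gamma$. So every network descends to a feasible one. There the objective is a constant plus a loss of the form (2), and Theorem 3.3 applies. $\square$

## B Proofs of Theorems

**Proof of Theorem 3.4.** For a nonzero feasible neuron, let $F_i=P\cap\{u_i=0\}$. This is a proper face of $P$, possibly empty.

Suppose $u_i,u_j$ are nonzero, $i\ne j$, and $F_i\subset F_j$. Move them to
$$(u_i-tu_j,\ (1+t)u_j),\qquad t\ge0 .$$
By subadditivity of $\sigma$, $G$ is pointwise nondecreasing in $t$. At every vertex of $P$ where $u_i$ vanishes, $u_j$ vanishes too, so the move is feasible for small $t$. Since $u_j<0$ at some vertex, there is a finite $t$ at which $u_i-tu_j$ first vanishes at a new vertex. Stop there.

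Each move increases the number of pairs of a neuron and a vertex at which it vanishes. So after finitely many moves, the faces of the nonzero neurons are distinct and pairwise incomparable. A facet that is the face of some neuron remains so during these moves.

Suppose that no neuron is now zero. Since $W\ge2$, no face is empty, and the faces form an antichain of size $W>s(P)$. It must consist of facets, and since $W\ge k$, it contains all of them.

Hence, if some facet $a$ is missing, there is a zero neuron. Grow it to $\nu_a$, which increases $G$, and repeat. After at most $k$ rounds every facet has a neuron, and scaling up proves part 1.

For part 2, choose an antichain of exactly $W$ faces, not all of them facets, and apply Lemma C.3 with $B=1$. $\square$

**Proof of Theorem 4.1.** Below, $c$ and $C$ denote positive absolute constants. We use two published facts about an integrable log-concave function $f$ on $\mathbb R^2$.

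- **(F1)** [12] If $0$ is interior to the support of $f$, and $R(z)=\int_0^\infty f(tz)\,t\,dt$, then $R^{-1/2}$ is convex and positively homogeneous.
- **(F2)** [18, 19] If $f$ is a probability density with mean $\bar z$ and identity covariance, then $f(z)\le Ce^{-c|z-\bar z|}$ everywhere. Also $f\ge c$ on a disc of absolute radius $c_1>0$ around $\bar z$.

Let $Q=Q(u)$, and let $X$ have the law of $\mu$ conditioned on $Q$, with mean $\bar x$. For an essential neuron, put $h_i=-u_i(\bar x)$, and let $m_i$ be the density of $u_i(X)$ at the endpoint $0$.

*Step 1: $\sum_ih_im_i\le d$, summed over the essential neurons.* Let $\rho$ be the density of $\mu$, and put
$$Q_t=(1-t)Q+t\bar x=\{x:u_i(x)\le tu_i(\bar x)\text{ for all }i\}.$$
By log-concavity and Jensen's inequality,
$$\frac{\mu(Q_t)}{\mu(Q)}\ge(1-t)^d\,\mathbb E\Big(\frac{\rho(\bar x)}{\rho(X)}\Big)^t\ge(1-t)^de^{t(\log\rho(\bar x)-\mathbb E\log\rho(X))}\ge1-dt .$$
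The event $\{u_i(X)>-th_i\}$ implies $X\notin Q_t$, and has probability $th_im_i+o(t)$. Essential neurons have distinct hyperplanes, so any two of these events intersect with probability $O(t^2)$. Divide by $t$ and let $t\to0$.

It remains to prove $h_im_i\ge c$ for an essential neuron $u_i$ that is not a multiple of a facet function.

*Step 2: a consequence of local optimality.* Choose $a$ with $A_{ia}>0$ in (1). Then $u_i-s\nu_a$ is feasible for small $|s|$. Let $\mu'$ be $\mu$ restricted to the halfspaces of the other neurons. It has positive mass on both sides of $\{u_i=0\}$.

If the linear parts of $u_i$ and $\nu_a$ were parallel, one sign of $s$ would translate the hyperplane inward and lower $\mu(Q)$. So they are independent, and the image of $\mu'$ under $x\mapsto(y,v)=(u_i(x),\nu_a(x))$ has a log-concave density $f$. The line $y=0$ meets the interior of its support.

The function $\Phi(s)=\int_{\{y\le sv\}}f$ has a local minimum at $0$. Near $0$ it has the continuous derivative
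$$\Phi'(s)=R(s,1)-R(-s,-1).$$
Hence $R(0,1)=R(0,-1)=:R_0>0$, and the origin is interior to the support of $f$.

By (F1), $N=R^{-1/2}$ is convex. Let $\kappa$ and $\kappa'$ be the right derivatives at $0$ of $N(s,1)$ and $N(-s,-1)$. Since $\Phi'(s)\ge0$ for some arbitrarily small $s>0$, we have $\kappa\le\kappa'$.

Put $\ell(y,v)=R_0^{-1/2}v+\kappa y$. By convexity and homogeneity, $N\ge\ell$ near $(0,1)$, and $N\ge-\ell$ near $(0,-1)$ within $\{y\le0\}$. Equality holds at these two points. Local minima of convex functions are global, so $N\ge|\ell|$ on $\{y\le0\}$. Thus, for some $\beta\in\mathbb R$,
$$(v+\beta y)^2R(y,v)\le R_0\qquad\text{whenever }y\le0,\ (y,v)\neq0. \tag{3}$$

*Step 3: $h_im_i\ge c$.* Restrict $f$ to $\{y\le0\}$ and normalize it to mass one. Rescale $y$, and replace $v$ by a linear combination of $v$ and $y$, so that the covariance is the identity. These changes preserve the product $h_im_i$, the equality $R(0,1)=R(0,-1)$, and the form of (3). Let $\bar z$ be the mean. Its first coordinate is $-h_i$, so $|\bar z|\ge h_i\ge c_1$ by (F2).

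One of the two points $z=\bar z\pm(0,c_1/2)$ satisfies $|v+\beta y|\ge c_1/2$. For this point, $f(tz)\ge c$ when $1\le t\le1+c_1/(2|z|)$. So $R(z)\ge c/|\bar z|$, and (3) gives $R_0\ge c/|\bar z|$.

On one half of the line $y=0$ we have $|(0,v)-\bar z|^2\ge v^2+|\bar z|^2$. So (F2) gives $R_0\le Ce^{-c|\bar z|}$. Together, the two bounds imply $|\bar z|\le C$ and $R_0\ge c$. By Cauchy–Schwarz and (F2),
$$c\le R_0^2\le\int f(0,v)\,dv\int v^2f(0,v)\,dv\le Cm_i .$$
Hence $h_im_i\ge c$, and Step 1 completes the proof. $\square$

## C Additional Lemmas

The first lemma is a consequence of the Busemann–Ball inequality [11, 12]. We include the standard transport proof, since we do not assume that $g(0)>0$.

**Lemma C.1.** *Let $g:\mathbb R\times\mathbb R^n\to[0,\infty)$ be log-concave, and suppose that $Z(\alpha)=\int_0^\infty g(t,t\alpha)\,dt$ is finite for all $\alpha$. Then $Z$ is quasi-concave.*

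*Proof.* Let $\alpha=\lambda_0\alpha_0+\lambda_1\alpha_1$ with $\lambda_j>0$ and $\lambda_0+\lambda_1=1$. We may assume $Z_j:=Z(\alpha_j)>0$. Put $f_j(t)=g(t,t\alpha_j)$, and define $t_j(s)$ for $s\in(0,1)$ by $\int_0^{t_j}f_j=sZ_j$. Each $f_j$ is positive and continuous inside its support, so $t_j'=Z_j/f_j(t_j)$.

Define $t(s)$ by $1/t=\sum_j\lambda_j/t_j$, and put $w_j=\lambda_jt/t_j$. Then $w_0+w_1=1$ and $(t,t\alpha)=\sum_jw_j(t_j,t_j\alpha_j)$. Log-concavity and the AM–GM inequality give
$$g(t,t\alpha)\ge\prod_jf_j(t_j)^{w_j},\qquad t'=\sum_jw_j\frac{t\,t_j'}{t_j}\ge\prod_j\Big(\frac{w_jZ_j}{\lambda_jf_j(t_j)}\Big)^{w_j}.$$
Multiply these, and compare the geometric and harmonic means:
$$g(t,t\alpha)\,t'\ge\prod_j\Big(\frac{w_jZ_j}{\lambda_j}\Big)^{w_j}\ge\Big(\sum_j\frac{\lambda_j}{Z_j}\Big)^{-1}\ge\min_jZ_j .$$
Integrating over $s\in(0,1)$ gives $Z(\alpha)\ge\min_jZ_j$. $\square$

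**Lemma C.2.** *Let $\mu$ be log-concave, $\psi$ a profile, and $\nu$ affine. Then $Z^\pm(\alpha)=\int_{\{\pm\nu>0\}}\psi(G_{u+\alpha\nu})\,d\mu$ are quasi-concave and lower semicontinuous.*

*Proof.* Semicontinuity is Fatou's lemma. Increasing limits preserve quasi-concavity, so we may restrict $\mu$ to a ball. Let $\rho$ be its density on the affine subspace $H$. The function
$$K(x,\beta)=\psi\Big(\sum_i\sigma(u_i(x)+\beta_i)\Big)\rho(x)$$
is jointly log-concave, because the sum is jointly convex and $\psi$ is log-concave and nonincreasing. Here $\beta_i=0$ for the neurons that do not move. By Prékopa's theorem [17], marginals of log-concave functions are log-concave.

If $\nu$ is constant on $H$, it follows that $Z^\pm$ are log-concave. Otherwise,
$$g(t,\beta)=\int_{H\cap\{\nu=t\}}K(x,\beta)\,dx$$
is log-concave, and $Z^\pm(\alpha)$ is a constant multiple of $\int_0^\infty g(\pm t,\pm t\alpha)\,dt$. Apply Lemma C.1. $\square$

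**Lemma C.3.** *Let $\mathcal A$ be an antichain of $r\ge k$ faces of $P$, not all of them facets, and let $B\ge1$. There is a sum $\mu$ of $r$ uniform measures on convex bodies in $\mathbb R^{dB}$ with the following property. For every profile $\psi$, the loss for the product polytope $P^B$ has a spurious valley at width $rB$.*

*Proof.* For $F\in\mathcal A$, choose a feasible neuron $u_F$ with $P\cap\{u_F=0\}=F$, and a point $z_F$ in the relative interior of $F$. Since $\mathcal A$ is an antichain, $u_{F'}(z_F)<0$ for $F'\ne F$.

For each $F$, choose affine coordinates $(\xi,y)\in\mathbb R^{d-1}\times\mathbb R$ in which the origin is interior to $P$, $z_F=(0,1)$, and $u_F$ is a positive multiple of $y-1$. Take the origin close to $z_F$ and the units of $\xi$ small. Then all other $u_{F'}$ are negative on the cone
$$K_F=\{|\xi|\le y\le2\}.$$
Let $\mu$ be the sum of the uniform probability measures on the sets $K_F^B$. Let $u^0$ be the network with the $rB$ neurons $u^0_{F,b}(x_1,\dots,x_B)=u_F(x_b)$, and write $V(u)=\mu(Q(u))$.

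If $F$ is not a facet, the cap $K_F\cap\{y\le1\}$ has positive volume outside $P$. Hence $V(u^0)>\mu(P^B)$.

*A strict local minimum.* Near $u^0$, only the $B$ neurons with index $F$ cut $K_F^B$. So $V=\sum_FV_F$, where $V_F$ depends only on those neurons. Up to a positive factor, a feasible neuron near $u^0_{F,b}$ has the form
$$y_b+s_b\cdot\xi_b-h_b+\sum_{b'\ne b}v_{bb'}(x_{b'}),$$
where each $v_{bb'}$ is affine with $\max_Pv_{bb'}=0$, and $s_b$, $h_b-1$ and $v_{bb'}$ are small. Feasibility at $x_b=z_F$ gives $h_b\ge1$.

A Lorentz transformation preserves volume and the cone $\{|\xi|\le y\}$, and takes $y+s\cdot\xi$ to $\sqrt{1-|s|^2}\,y$. So when all $v_{bb'}=0$,
$$V_F=V_F(u^0)\prod_bh_b^{\,d}\,(1-|s_b|^2)^{-d/2}.$$
This exceeds $V_F(u^0)$ unless every $h_b=1$ and $s_b=0$.

The cutting hyperplanes are distinct and meet the interior of $K_F^B$, so $V_F$ is continuously differentiable in their coefficients. At $u^0$, its derivative in the direction $v_{bb'}$ is $-d\,V_F(u^0)\,v_{bb'}(z)$, where $z=(0,\frac d{d+1})$ is the centroid of the cap. Since $z$ is interior to $P$ and $v_{bb'}\le0$ on $P$, this is at least a fixed positive multiple of the norm of $v_{bb'}$. By continuity, the same holds near $u^0$. Hence $u^0$ is a strict local minimum of $V$ among feasible networks, up to positive rescaling of the neurons.

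*The valley.* Let $\mathcal U$ be the set of feasible networks whose neurons are nonzero and have directions within distance less than $\varepsilon$ of those of $u^0$. For small $\varepsilon$, we have $V\ge V(u^0)$ on $\mathcal U$.

On the boundary of $\mathcal U$ within the feasible set, we have $V\ge V(u^0)+\eta$ for some $\eta>0$. Where no neuron vanishes, this follows from strictness and compactness of the set of directions. Where a neuron vanishes, a whole cone replaces its cap, which multiplies the corresponding $V_F$ by nearly $2^d$.

For every feasible $u$,
$$L(u)\ge\psi(0)\big(V(u)-\mu(P^B)\big),$$
and $L(tu^0)\to\psi(0)\big(V(u^0)-\mu(P^B)\big)>0$ as $t\to\infty$. So for large $t$, no path from $tu^0$ inside $\{L\le L(tu^0)\}$ can leave $\mathcal U$, and $L$ is bounded away from $0$ on $\mathcal U$. The infimum of $L$ is $0$, because $P^B$ has $kB\le rB$ facets. $\square$
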